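# The optimal convergence domain of Newton's method under block majorant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for Newton's method under majorant conditions produce a ball of starting points. We work on a product of $m$ Banach spaces and replace the center-majorant and the restricted majorant of Argyros and George by maps of $m$ variables with nonnegative, nondecreasing second partial derivatives. Quadratic convergence then holds on a domain described by a monotone iteration in $\mathbb R^m$. This domain need not be convex or bounded. Suppose also that the restricted majorant dominates the center-majorant, and that both are separable or have nonlinear parts given by power series with nonnegative coefficients. Then the domain (up to its boundary), the error bound at every step, and the uniqueness set are best possible over the class of all Banach spaces. In a planar example the domain has infinite area, while the invariant balls of all norms together cover a finite area.

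*AMS subject classification:* 65J15, 65H10, 49M15.

*Keywords:* Newton's method, majorant condition, vector norm, optimal convergence domain.

## 1 Introduction

Let $E_1,E_2$ be Banach spaces, let $D\subset E_1$ be open, and let $G:D\to E_2$ be Fréchet differentiable. We consider a solution $x^*$ of

$$G(x)=0 \tag{1.1}$$

and ask from which starting points it is reached by Newton's method

$$x_{n+1}=N_G(x_n):=x_n-G'(x_n)^{-1}G(x_n),\qquad n=0,1,2,\dots. \tag{1.2}$$

Under a Lipschitz condition with constant $l$, Rheinboldt [13] and Traub and Woźniakowski [15] obtained the radius $2/(3l)$. Wang [16] and Ferreira [6] found the optimal radius for one general majorant, and Ferreira [7] removed the convexity of its derivative. Argyros [1, 3] added a center condition, which gives $2/(2l_0+l)$ in the Lipschitz case. Our starting point is the theorem of Argyros and George [4, Theorem 2.4], which uses a center-majorant $h_0$ and a restricted majorant $h$.

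These results measure the error by one number, so they give a ball that $N_G$ maps into itself. In a system of equations, however, one group of errors may grow for a while as another shrinks. To follow this behavior we measure the error by a vector.

Vector norms go back to Kantorovich [10] and have been used in semilocal theorems for Newton's method; see Meyer [11] and Argyros [2]. We know of no local theorem of this kind that identifies the optimal domain. For the contraction principle, a vector norm can be eliminated by renorming (see [5]). Example 5.4 shows that this cannot be done here.

**Novelty**

- **(a₁)** The ball is replaced by a domain determined by the basin of a monotone map $\Psi$ in $\mathbb R^m$. For $m=1$ it contains the ball of [4]. For $m\ge2$ it can exceed the union of the invariant balls of all norms by a set of infinite measure.
- **(a₂)** Under either of the conditions (P) and (S) below, the $n$th iterate of $\Psi$ is the exact worst-case error of step $n$, in every component. For $m=1$, condition (S) is just $h_0''\le h''$.
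- **(a₃)** Under the same conditions, Newton's method can fail at every error vector outside the closure of the basin, and the uniqueness set cannot be enlarged.

The worst case is taken over all Banach spaces. The proof reduces one step to a linear extremal problem for functions of $m$ real variables, and then joins the one-step extremals into a single operator. Treating a worst-case Newton step as an extremal problem has precedents in [8, 14], for other function classes. Placing each iterate in a new coordinate is a familiar device from lower complexity bounds [12].

Section 2 contains the definitions and the main theorem. Section 3 studies the majorants and the map $\Psi$. Section 4 proves the theorem, and Section 5 gives explicit cases and examples.

## 2 Preliminaries

Inequalities, absolute values, minima, suprema and positive parts of vectors and matrices are taken entrywise. We write $\mathbf 1=(1,\dots,1)$, and $r(A)$ denotes the spectral radius. On nonnegative matrices, $r$ is continuous and nondecreasing, and $r(A)$ is an eigenvalue of $A$ [9, Chapter 8].

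Let $E_1=X_1\times\dots\times X_m$ be a product of real Banach spaces, with the maximum norm. For $x=(x^{(1)},\dots,x^{(m)})$, and for a bounded operator $T$ on $E_1$ with blocks $T^{ij}:X_j\to X_i$, put

$$|x|=(\|x^{(i)}\|)_i\in\mathbb R^m_+,\qquad |T|=(\|T^{ij}\|)_{i,j}.$$

Then $|Tx|\le|T||x|$ and $|ST|\le|S||T|$. The Neumann series gives the following form of Banach's lemma.

**Lemma 2.1.** *If $|T|\le A$ and $r(A)<1$, then $I+T$ is invertible and $|(I+T)^{-1}v|\le(I-A)^{-1}|v|$ for all $v\in E_1$.*

A set $Q\subset\mathbb R^m_+$ is *lower* if $0\le t\le s\in Q$ implies $t\in Q$. Fix a nonempty lower set $Q$ that is open relative to $\mathbb R^m_+$, and put

$$U(x^*,Q)=\{x\in E_1:|x-x^*|\in Q\},\qquad \widehat Q=\{y\in\mathbb R^m:|y|\in Q\}.$$

Throughout, $h_0,h:Q\to\mathbb R^m$ are twice continuously differentiable and satisfy:

**(A1)** $h_0(0)=h(0)=0$ and $h_0'(0)=h'(0)=-I$.

**(A2)** All second partial derivatives of the components of $h_0$ and $h$ are nonnegative and nondecreasing in each variable.

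We abbreviate

$$k_0(s)=h_0(s)+s,\qquad W_0(s)=h_0'(s)+I,\qquad \Delta_\theta(s)=h'(s)-h'(\theta s).$$

**Definition 2.1.** The operator $G$ is *admissible* if $U(x^*,Q)\subset D$, $G(x^*)=0$, $M=G'(x^*)$ is invertible, and for all $x\in U(x^*,Q)$ and $\theta\in[0,1]$,

$$|M^{-1}(G'(x)-M)|\le W_0(|x-x^*|), \tag{2.1}$$

$$|M^{-1}(G'(x)-G'(x^*+\theta(x-x^*)))|\le\Delta_\theta(|x-x^*|). \tag{2.2}$$

**Remark 2.2.** For $m=1$ and $Q=[0,\rho)$, these are the center-majorant and restricted-majorant conditions of [4], and (A2) says that $h_0'$ and $h'$ are convex and nondecreasing. The operator $M$ is formally free in [4], but the center condition at $x^*$ forces $M=G'(x^*)$.

**Definition 2.2.** Let $\mathcal F$ be the set of differentiable maps $f:\widehat Q\to\mathbb R^m$ such that $f(0)=0$ and

$$|f'(y)|\le W_0(|y|),\qquad |f'(y)-f'(\theta y)|\le\Delta_\theta(|y|)$$

for all $y\in\widehat Q$ and $\theta\in[0,1]$. For $s\in Q$, put

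$$\Lambda_f(s)=f'(s)s-f(s),\qquad \lambda(s)=\sup_{f\in\mathcal F}\Lambda_f(s). \tag{2.3}$$

On $\Omega=\{s\in Q:r(W_0(s))<1\}$, define

$$\Psi(s)=(I-W_0(s))^{-1}\lambda(s). \tag{2.4}$$

Finally, let $B$ be the set of $s\in\Omega$ whose iterates $\Psi^n(s)$ all lie in $\Omega$ and tend to $0$.

The function $\lambda$ depends only on $Q$, $h_0$ and $h$. It is bounded explicitly in Lemma 3.2 and evaluated in several cases in Lemma 3.4 and Proposition 5.1. For optimality we need one of the following conditions.

**(P)** The maps $k_0$ and $h-h_0$ are sums of power series that have nonnegative coefficients and converge on $Q$.

**(S)** All mixed second partial derivatives of $h_0$ and $h$ vanish, and $\partial_j^2h_0\le\partial_j^2h$ for each $j$.

We say that Newton's method *fails* if an iterate leaves $D$, if $G'$ is not invertible at an iterate, or if the iterates do not converge to $x^*$.

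**Theorem 2.3.** *Assume (A1) and (A2), and let $G$ be admissible.*

*(i) The set $B$ is lower, relatively open, and contains $0$. If $s\in B$ and $0\le\tau\le1$, then $\Psi^n(\tau s)\le\tau^{2^n}\Psi^n(s)$ for all $n$.*

*(ii) Let $s\in B$, $s_n=\Psi^n(s)$ and $|x_0-x^*|\le s$. Then (1.2) is well defined, stays in $U(x^*,B)$, and converges Q-quadratically to $x^*$, with*

$$|x_n-x^*|\le s_n,\qquad n=0,1,2,\dots. \tag{2.5}$$

*Moreover, if $|x_n-x^*|\le\tau s_n$ with $0\le\tau\le1$, then $|x_{n+1}-x^*|\le\tau^2s_{n+1}$.*

*(iii) Every solution $x\in U(x^*,Q)$ of (1.1) satisfies $h_0(|x-x^*|)\ge0$.*

*Assume in addition (P) or (S). Then the following statements hold, with the spaces and the admissible operator allowed to vary.*

*(iv) If $s\in B$, then for every $n$ the vector $s_n$ is the supremum of $|x_n-x^*|$ over all admissible operators and all $x_0$ with $|x_0-x^*|=s$. If $s\in Q\setminus\overline B$, then Newton's method fails for some admissible operator and some such $x_0$. If $s\in Q$ and $h_0(s)\ge0$, then some admissible operator has a zero $x$ with $|x-x^*|=s$.*

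*(v) Suppose that the suprema in (2.3) are attained at every point of $Q$. This is so under (S), and under (P) when $h=h_0$. Then for each $s\in B$ a single operator and starting point give equality in (2.5) for all $n$, and failure occurs for every $s\in Q\setminus B$.*

## 3 The properties of the majorant functions

We begin with three inequalities that replace the convexity arguments of the scalar theory.

**Lemma 3.1.** *Let $V$ be $W_0$ or $\Delta_\theta$. For $a,b\ge0$ with $a+b\in Q$, and for $0\le\tau\le1$,*

$$V(a)\ge0,\qquad V(a)+V(b)\le V(a+b),\qquad V(\tau a)\le\tau V(a).$$

*In particular, $V$ is nondecreasing.*

*Proof.* We have

$$\Delta_\theta(s)=\int_\theta^1\sum_l s_l\,\partial_lh'(us)\,du,$$

and $W_0$ has the same form with $h_0$ in place of $h$ and $\theta=0$. By (A2), the matrices $\partial_lh'$ and $\partial_lh_0'$ are nonnegative and nondecreasing. Hence all three inequalities hold for the integrands. ∎

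**Lemma 3.2.** *The function $\lambda$ is continuous and nondecreasing, and $\lambda(\tau s)\le\tau^2\lambda(s)$ for $0\le\tau\le1$. Moreover,*

$$0\le\lambda(s)\le\bar\lambda(s):=\int_0^1\min\{\Delta_\theta(s),\,W_0(s)+W_0(\theta s)\}\,s\,d\theta\le h'(s)s-h(s). \tag{3.1}$$

*If $0\le b\le\tau\lambda(s)$ with $\tau<1$, then $b=\Lambda_f(s)$ for some $f\in\mathcal F$. The same holds for $\tau=1$ if the suprema at $s$ are attained.*

*Proof.* For $f\in\mathcal F$, the map $\theta\mapsto f'(\theta s)$ is continuous by the second condition defining $\mathcal F$. Thus

$$\Lambda_f(s)=\int_0^1\big(f'(s)-f'(\theta s)\big)s\,d\theta .$$

Since $0\in\mathcal F$, this gives (3.1).

Let $P$ be diagonal with entries in $[0,1]$, and let $0<\tau\le1$. By Lemma 3.1, the maps $y\mapsto f(Py)$ and $y\mapsto\tau^{-2}f(\tau y)$ belong to $\mathcal F$. Their values of $\Lambda$ at $s$ are $\Lambda_f(Ps)$ and $\tau^{-2}\Lambda_f(\tau s)$. This proves monotonicity and the scaling inequality.

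For $0<\theta<1$,

$$\left|f'(s)s-\frac{f(s)-f(\theta s)}{1-\theta}\right|\le\Delta_\theta(s)s.$$

The right side does not depend on $f$, and it tends to $0$ locally uniformly as $\theta\to1$. The members of $\mathcal F$ are locally Lipschitz with a common constant. Therefore the family $\{\Lambda_f\}$ is equicontinuous, and its supremum is continuous.

Finally, the conditions defining $\mathcal F$ constrain each component of $f$ separately, and they persist when a component is multiplied by a number in $[0,1]$. This gives the last two assertions. ∎

**Lemma 3.3.** *The sets $\Omega$ and $B$ are lower, relatively open, and contain $0$, and $\Psi(B)\subset B$. The map $\Psi$ is continuous and nondecreasing, and $\|\Psi(s)\|_\infty\le C\|s\|_\infty^2$ near $0$ for some constant $C$. If $s,\Psi(s),\dots,\Psi^{n-1}(s)\in\Omega$ and $0\le\tau\le1$, then*

$$\Psi^n(\tau s)\le\tau^{2^n}\Psi^n(s). \tag{3.2}$$

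*Proof.* The assertions about $\Omega$ follow from $W_0(0)=0$ and the continuity and monotonicity of $r\circ W_0$. The map $\Psi$ is continuous by (2.4). Since $\Psi=\sum_{p\ge0}W_0^p\lambda$, it is nondecreasing and satisfies $\Psi(\tau s)\le\tau^2\Psi(s)$. Induction gives (3.2).

Choose $\delta>0$ with $\delta\mathbf 1\in\Omega$. For $\|s\|_\infty\le\delta$ we have $\Psi(s)\le(\|s\|_\infty/\delta)^2\Psi(\delta\mathbf 1)$. This is the quadratic bound, and it shows that $B$ contains a relative neighborhood of $0$. Every orbit starting in $B$ enters this neighborhood, so $B$ is relatively open by continuity. It is lower by monotonicity and invariant by definition. ∎

The next lemma solves the extremal problem in two cases.

**Lemma 3.4.** *(i) Under (P) or (S), the map $k_0$ has an extension $\tilde k\in\mathcal F$. If also $h=h_0$, then $\lambda(s)=h'(s)s-h(s)$, and this value is attained by $\tilde k$.*

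*(ii) Under (S), for each $s\in Q$ there is $f\in\mathcal F$ such that*

$$\Lambda_f(s)=\bar\lambda(s)=\lambda(s),\qquad f'(s)=W_0(s),$$

*and*

$$f(y)=f(y_+),\qquad f'(y)=f'(y_+)\quad\text{for all }y\in\widehat Q. \tag{3.3}$$

*Proof.* Under (S), the $(i,j)$ entries of $W_0(s)$ and $h'(s)+I$ are functions $w^0_{ij}(s_j)$ and $w_{ij}(s_j)$ of one variable. They vanish at $0$, and both $w^0_{ij}$ and $w_{ij}-w^0_{ij}$ are nondecreasing.

(i) Under (P), extend $k_0$ by its power series. The conditions for $\mathcal F$ then hold term by term. Under (S), take $\tilde k(y)=k_0(y_+)$, whose derivative has entries $w^0_{ij}((y_j)_+)$. In both cases $\Lambda_{\tilde k}(s)=h_0'(s)s-h_0(s)$, which equals the upper bound in (3.1) when $h=h_0$.

(ii) For $0\le u\le s_j$, put

$$p_{ij}(u)=\max\{-w^0_{ij}(u),\ w^0_{ij}(s_j)-w_{ij}(s_j)+w_{ij}(u)\}.$$

Then $p_{ij}(0)=0$ and $p_{ij}(s_j)=w^0_{ij}(s_j)$. Extend $p_{ij}$ by these constant values to the left and to the right. Since $w_{ij}-w^0_{ij}$ is nondecreasing, for $0\le u'\le u$ we have

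$$|p_{ij}(u)|\le w^0_{ij}(u),\qquad |p_{ij}(u)-p_{ij}(u')|\le w_{ij}(u)-w_{ij}(u').$$

Hence $f_i(y)=\sum_j\int_0^{y_j}p_{ij}(u)\,du$ defines a member of $\mathcal F$ that satisfies (3.3) and $f'(s)=W_0(s)$. Moreover,

$$f'(s)-f'(\theta s)=\min\{W_0(s)+W_0(\theta s),\,\Delta_\theta(s)\}.$$

Thus $\Lambda_f(s)=\bar\lambda(s)$, and (3.1) completes the proof. ∎

**Remark 3.5.** Suppose that $\Omega\subset[0,R]^m$, and let $0<\tau<1$. If $s\in\tau B$, then (3.2) gives $\Psi^n(s)\le R\tau^{2^n}\mathbf 1$. Conversely, choose $\delta>0$ with $\delta\mathbf 1\in B$. If $R\tau^{2^n}\le\delta$ and $s,\dots,\Psi^n(s)\in\Omega$, then (3.2) gives $\tau s\in B$. So membership in $B$ can be tested, up to a dilation by $\tau$, with about $\log_2\big(\log(R/\delta)/\log(1/\tau)\big)$ evaluations of $\Psi$.

## 4 Local analysis

We translate $x^*$ to $0$ and write $M^{-1}G(x)=x+F(x)$. Whenever $G'(x)$ is invertible,

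$$N_G(x)=(I+F'(x))^{-1}\big(F'(x)x-F(x)\big). \tag{4.1}$$

**Lemma 4.1.** *If $G$ is admissible and $|x|\in\Omega$, then $G'(x)$ is invertible and $|N_G(x)|\le\Psi(|x|)$.*

*Proof.* Put $v=F'(x)x-F(x)$. Choose $e_j\in X_j$ with $\|e_j\|\le1$ and $x^{(j)}=\|x^{(j)}\|e_j$. By the Hahn–Banach theorem, choose $\varphi_i\in X_i^*$ with $\|\varphi_i\|\le1$ and $\varphi_i(v^{(i)})=\|v^{(i)}\|$. For $y\in\widehat Q$, define

$$Jy=(y_1e_1,\dots,y_me_m),\qquad f_i(y)=\varphi_i\big(F(Jy)^{(i)}\big).$$

Since $|Jy|\le|y|$, conditions (2.1), (2.2) and Lemma 3.1 give $f\in\mathcal F$. Also $J|x|=x$, so $|v|=\Lambda_f(|x|)\le\lambda(|x|)$. Now apply Lemma 2.1 to (4.1) with $A=W_0(|x|)$. ∎

**Proposition 4.2.** *If $G$ is admissible, $|x|\in Q$ and $G(x)=0$, then $h_0(|x|)\ge0$. Conversely, under (P) or (S), every $s\in Q$ with $h_0(s)\ge0$ is a zero of an admissible operator on $\widehat Q$.*

*Proof.* If $G(x)=0$, then

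$$|x|=|F(x)|\le\int_0^1W_0(\theta|x|)\,|x|\,d\theta=h_0(|x|)+|x|.$$

For the converse, $k_0(s)\ge s$, so $Pk_0(s)=s$ for some diagonal matrix $P$ with entries in $[0,1]$. Take $G(y)=y-P\tilde k(y)$, with $\tilde k$ from Lemma 3.4. ∎

We now construct the extremal operators. Let $X_1=\dots=X_m=\ell_1$. A point $x\in E_1$ is then a sequence $(\xi_0,\xi_1,\dots)$ of vectors in $\mathbb R^m$, and $|x|=\sum_n|\xi_n|$. If an operator $T$ has $m\times m$ blocks $T_{p,n}$ with respect to these positions, then

$$|T|=\sup_n\sum_p|T_{p,n}|. \tag{4.2}$$

Let $[t]_n$ denote the sequence with $t$ in position $n$ and zeros elsewhere.

**Lemma 4.3.** *Let $f_0,f_1,\dots\in\mathcal F$. On $D=U(0,Q)$ define $G(x)=x+F(x)$, where $F(x)_0=0$ and the other positions are given by one of the following rules.*

*Under (P), choose $\gamma_n\in[0,1]$, extend $W_0$ by its power series, and put*

$$F(x)_{n+1}=f_n(\xi_n)-W_0(\gamma_n\xi_n)\,\xi_{n+1},\qquad C_n(t)=W_0(\gamma_nt).$$

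*Under (S), assume that each $f_n$ satisfies (3.3), and put*

$$F(x)_{n+1}=f_n(\xi_n-\xi_{n+1}),\qquad C_n(t)=f_n'(t).$$

*Then $G$ is admissible, with $x^*=0$ and $M=I$. For $t\in Q$, the operator $G'([t]_n)$ is invertible if and only if $I-C_n(t)$ is invertible. In that case*

$$N_G([t]_n)=\big[(I-C_n(t))^{-1}\Lambda_{f_n}(t)\big]_{n+1}. \tag{4.3}$$

*Proof.* **Step 1: the majorant conditions.** Suppose first that only finitely many positions of $F$ are nonzero, so that $F$ is differentiable. Put $T=F'(x)$. The only blocks in column $n$ that can be nonzero are $T_{n+1,n}$ and $T_{n,n}$. Write

$$a=|\xi_n|,\qquad b=|\xi_{n+1}|,\qquad d=|\xi_{n-1}|,$$

so that $a+b+d\le|x|$. Terms with index $-1$ are omitted.

Under (P), put $A_n(y)=W_0(\gamma_ny)$ and $A_n'(y)\eta=\sum_l\eta_l\partial_lA_n(y)$. By the symmetry of the second derivatives of $k_0$,

$$T_{n+1,n}=f_n'(\xi_n)-A_n'(\xi_n)\xi_{n+1},\qquad T_{n,n}=-A_{n-1}(\xi_{n-1}).$$

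The Taylor coefficients of $A_n$ lie between $0$ and those of $W_0$. The coefficients of $y\mapsto A_n(y)-A_n(\theta y)$ lie between $0$ and those of $\Delta_\theta$. Hence the sums over column $n$ in (4.2), for $F'(x)$ and for $F'(x)-F'(\theta x)$, are at most

$$V(a)+V'(a)b+V(d),$$

with $V=W_0$ and $V=\Delta_\theta$, respectively. Since $V$ has nonnegative coefficients, $V(a)+V'(a)b\le V(a+b)$. By Lemma 3.1, each sum is therefore at most the corresponding $V(|x|)$.

Under (S),

$$T_{n+1,n}=f_n'(\xi_n-\xi_{n+1}),\qquad T_{n,n}=-f_{n-1}'(\xi_{n-1}-\xi_n).$$

By (3.3), the two column sums are at most

$$V\big((\xi_n-\xi_{n+1})_+\big)+V\big((\xi_{n-1}-\xi_n)_+\big),$$

with the same choices of $V$. The two arguments add up to at most $(\xi_n)_++b+d+(-\xi_n)_+=a+b+d$. Lemma 3.1 again gives the bound $V(|x|)$. Thus (2.1) and (2.2) hold in both cases.

**Step 2: passage to the limit.** Let $F_N$ retain only the positions $1,\dots,N$ of $F$. For $N'>N$, the map $F_{N'}-F_N$ is of the type treated in Step 1 and depends only on $\xi_N,\xi_{N+1},\dots$. Therefore

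$$|F_{N'}'(x)-F_N'(x)|\le W_0\Big(\sum_{n\ge N}|\xi_n|\Big). \tag{4.4}$$

So $F_N'(x)$ converges in norm. Applying (4.4) along the segment from $0$ to $x$ shows that $F_N(x)$ converges to $F(x)$ in $E_1$.

Fix $x$ and $\varepsilon>0$. For every large $N$, the bound (4.4) makes the operator norm at most $\varepsilon$ on a small ball around $x$. On that ball $F-F_N$ is $\varepsilon$-Lipschitz. It follows that $F$ is Fréchet differentiable at $x$, with $F'(x)=\lim F_N'(x)$. The bounds of Step 1 pass to the limit, and they give $F'(0)=0$. Hence $G$ is admissible.

**Step 3: the Newton step.** At $x=[t]_n$, all blocks of $F'(x)$ vanish except possibly

$$T_{n+1,n}=f_n'(t),\qquad T_{n+1,n+1}=-C_n(t),$$

and, under (P), the block $T_{n,n-1}$. Thus $G'(x)$ differs from the identity by a finite lower triangular block matrix, and its only nontrivial diagonal block is $I-C_n(t)$. This proves the invertibility criterion. Also,

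$$F'(x)x-F(x)=[\Lambda_{f_n}(t)]_{n+1},\qquad G'(x)[z]_{n+1}=[(I-C_n(t))z]_{n+1}.$$

Formula (4.3) now follows from (4.1). ∎

**Proof of Theorem 2.3.** Item (i) is contained in Lemma 3.3. Item (iii) and the last assertion of (iv) are Proposition 4.2.

For (ii), suppose that $|x_n|\le\tau s_n$ with $0\le\tau\le1$. Then $|x_n|\in B\subset\Omega$, and Lemmas 4.1 and 3.3 give

$$|x_{n+1}|\le\Psi(|x_n|)\le\Psi(\tau s_n)\le\tau^2s_{n+1}.$$

Induction with $\tau=1$ proves (2.5), and hence convergence. The quadratic bound in Lemma 3.3 gives the Q-quadratic rate.

It remains to prove the statements about Newton's method in (iv) and (v). The cases of attainment listed in (v) come from Lemma 3.4. Fix $s\in Q$. Under (S), take $\tau=1$. Under (P), take any $\tau\in(0,1)$, or take $\tau=1$ if the suprema are attained. As long as they are defined, put

$$u_n=\Psi^n(\tau s),\qquad t_n=u_n/\tau.$$

While $u_n\in\Omega$ and $t_n\in Q$, we choose the data in Lemma 4.3 so that

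$$C_n(t_n)=W_0(u_n),\qquad \Lambda_{f_n}(t_n)=\lambda(u_n)/\tau. \tag{4.5}$$

Under (S), Lemma 3.4(ii) supplies $f_n$. Under (P), take $\gamma_n=\tau$. Lemma 3.2 then supplies $f_n$, because $\lambda(u_n)/\tau\le\tau\lambda(t_n)$. By (4.3) and (4.5), the Newton iterates from $x_0=[s]_0$ are $x_n=[t_n]_n$.

Suppose that there is a first index $n$ at which $u_n\notin\Omega$ or $t_n\notin Q$. If $t_n\notin Q$, then $x_n\notin D$. Otherwise $r(W_0(u_n))\ge1$, and we arrange that $r(C_n(t_n))=1$ as follows:

- Under (P), choose a suitable $\gamma_n\in(0,\tau]$ by continuity.
- Under (S), divide the map from Lemma 3.4(ii) by $r(W_0(t_n))$.

Then $1$ is an eigenvalue of $C_n(t_n)$, so $G'(x_n)$ is not invertible. Set all remaining data equal to zero. By (4.3), these choices do not affect the earlier steps.

If $s\in B$, then (3.2) gives $u_n\le t_n\le s_n$, so no such index exists and

$$|x_n|=\tau^{-1}\Psi^n(\tau s)\qquad\text{for all }n.$$

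This equals $s_n$ when $\tau=1$, and it tends to $s_n$ as $\tau\to1$.

If $\tau s\notin B$, then either such an index exists or $t_n\not\to0$. In both cases Newton's method fails. When $\tau=1$ is available, this covers every $s\in Q\setminus B$. In general, if $s\notin\overline B$, then $\tau s\notin B$ for all $\tau<1$ close enough to $1$. ∎

**Remark 4.4.** If (P) holds and $h=h_0$, we may take $f_n=\tilde k$ and $\gamma_n=1$, and read the positions modulo $3$. Steps 1 and 3 are unchanged. This gives one analytic operator on a subset of $\mathbb R^{3m}$ that attains (2.5) for all $s\in B$ and all $n$. It is polynomial whenever $h$ is.

## 5 Special cases and examples

Any upper bound for $\lambda$, such as $\bar\lambda$, may be used in (2.4). By the monotonicity of $\Psi$, the resulting basin is a subset of $B$. The next result gives a two-sided estimate for $B$ and evaluates a block Lipschitz case.

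**Proposition 5.1.** *(i) Assume (P) or (S). Let $B_0$ be the basin for the pair $(h_0,h_0)$, whose iteration map is*

$$\Psi_0(s)=(I-W_0(s))^{-1}\big(h_0'(s)s-h_0(s)\big).$$

*Then $\frac13B_0\subset B\subset B_0$.*

*(ii) Let each $k_{0,i}$ be a quadratic form with nonnegative coefficients, and let $h_i(s)=\kappa_ik_{0,i}(s)-s_i$ with $\kappa_i\ge1$. Then the suprema in (2.3) are attained, and*

$$\lambda_i(s)=\frac{3\kappa_i-1}{\kappa_i+1}\,k_{0,i}(s).$$

*Proof.* (i) Lemma 3.1 gives $k_0(s)\le\frac12W_0(s)s$. By Lemma 3.4(i) and (3.1),

$$W_0(s)s-k_0(s)\le\lambda(s)\le W_0(s)s+k_0(s)\le3\big(W_0(s)s-k_0(s)\big).$$

Thus $\Psi_0\le\Psi\le3\Psi_0$, and consequently $\Psi(s/3)\le\Psi_0(s)/3$. Both inclusions follow by induction and monotonicity.

(ii) Write $q=k_{0,i}$ and $\kappa=\kappa_i$. We have

$$\bar\lambda_i(s)=2q(s)\int_0^1\min\{\kappa(1-\theta),1+\theta\}\,d\theta=\frac{3\kappa-1}{\kappa+1}\,q(s).$$

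If $\kappa=1$ or $q(s)=0$, this value is attained by $f_i=q$.

Otherwise, let $p(\theta)=\max\{-\theta,1-\kappa(1-\theta)\}$ on $[0,1]$, and $p(\theta)=1$ for $\theta\ge1$. Then $|p(\theta)|\le\theta$, the function $p$ is $\kappa$-Lipschitz, and $\chi(\theta)=p(\theta)/\theta$ equals $-1$ near $0$. Define

$$f_i(y)=\int_0^{q(y)}\chi\Big(\sqrt{|v|/q(s)}\Big)\,dv.$$

With $c=\sqrt{|q(y)|/q(s)}$, we get $\nabla f_i(\theta y)=c^{-1}p(c\theta)\nabla q(y)$. For $c=0$ this is read as $-\theta\nabla q(y)$. So $f_i$ satisfies the conditions on the $i$th component in $\mathcal F$. Taking $y=s$ shows that it attains $\bar\lambda_i(s)$. ∎

**Remark 5.2.** Let $m=1$ and $Q=[0,\rho)$, with $\rho$ as in [4]. The proofs in [4] iterate the function

$$\psi(s)=\frac{sh'(s)-h(s)}{|h_0'(s)|},$$

and the radius $\rho^*$ is determined by $\psi(s)<s$. By Lemma 3.3, $B=\{0\}\cup\{s\in\Omega:\Psi(s)<s\}$. By (3.1), $\Psi\le\psi$. Hence Theorem 2.3 recovers that ball and those error bounds.

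If $h_0'(s)<h'(s)$, the second entry of the minimum in (3.1) is the smaller one near $\theta=0$, so $\Psi(s)<\psi(s)$. The ball of [4] is therefore not optimal when $\rho^*<\rho$ and $h_0'(\rho^*)<h'(\rho^*)$.

For instance, take $h_0=\frac{l_0}2s^2-s$ and $h=\frac l2s^2-s$ on $[0,1/l_0)$, with $0<l_0\le l$. Proposition 5.1(ii) gives the radius

$$\frac{2(l+l_0)}{l_0(5l+l_0)}\ \ge\ \frac2{2l_0+l},$$

with equality only for $l=l_0$. The first term $s_1$ displayed in [4, (2.2)] involves only $h_0$ and differs from the recursion used in the proofs there. By Theorem 2.3(v), it is not a valid error bound when $l_0<l$.

**Remark 5.3.** In general $\lambda\ne\bar\lambda$, so the extremal problem (2.3) cannot simply be replaced by (3.1). Take $Q=\mathbb R^2_+$, $k_0=(s_1^2,0)$ and $h-h_0=(s_1s_2,0)$. For $f\in\mathcal F$, the component $f_1$ does not depend on $y_2$. The conditions on the axis $y_2=0$ then give $\lambda_1(s)=s_1^2$. On the other hand, $\bar\lambda_1(s)>s_1^2$ whenever $s_1,s_2>0$.

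For a polynomial system with scalar blocks, an admissible choice of $h_0=h$ is immediate. Obtain $k_0$ by replacing each Taylor coefficient of $F$ by its absolute value. We do this in both examples, with $Q=\mathbb R^m_+$.

**Example 5.4.** Let $G(x,y)=(x,\ y-xy^3-x^2)$ on $\mathbb R^2$. Then $k_0(s,t)=(0,\,st^3+s^2)$, and

$$\Omega=\{3st^2<1\},\qquad \Psi(s,t)=\Big(0,\ \frac{3st^3+s^2}{1-3st^2}\Big).$$

Since $\Psi(0,t)=0$, we have $B=\Omega$. The theorem gives convergence on $\{3|x|y^2<1\}$, a nonconvex set of infinite area.

Now let $K$ be a ball about $0$ in any norm, such that $G'$ is invertible on $K$ and $N_G(K)\subset K$. Each of the radius theorems quoted in the introduction produces such a ball, whatever norm it is applied in. Since $\det G'=1-3xy^2$ and $K$ is connected and symmetric, $K\subset\{3|x|y^2<1\}$.

Suppose that $(a,b)\in K$ with $a\ge2$. Then $|3ab^3|\le|b|<1$, and $N_G(a,b)=(0,-c)$ with

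$$c=\frac{3ab^3+a^2}{1-3ab^2}\ge3.$$

By symmetry and convexity, $K$ contains both points $(a/2,(b\pm c)/2)$. At one of them $3xy^2\ge27/4$, a contradiction. So the union of all such balls, over all norms, lies in

$$\{|x|<2,\ 3|x|y^2<1\},$$

which has finite area.

**Example 5.5.** We discretize the integral equation of [4, Example 5.2], using the product kernel that appears in the derivative there. Let $\mu_j,w_j$ be the nodes and weights of the Gauss rule on $[0,1]$ with $m\ge3$ points, and put

$$G(z)_i=z_i-6\mu_i\sum_jw_j\mu_jz_j^3.$$

The matrix $W_0(s)$ has rank at most one, and

$$\Psi(s)=\frac{12\sum_jw_j\mu_js_j^3}{1-18\sum_jw_j\mu_j^2s_j^2}\ \mu,\qquad \mu=(\mu_1,\dots,\mu_m).$$

Since $\sum_jw_j\mu_j^4=1/5$, we get $\Psi(c\mu)=\frac{12c^3}{5-18c^2}\mu$. Thus $c\mu\in B$ exactly when $c<1/\sqrt6$, and

$$B=\Big\{s\ge0:\ 18\sum_jw_j\mu_j^2s_j^2+12\sqrt6\sum_jw_j\mu_js_j^3<1\Big\}.$$

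This is a condition on weighted means. As $m$ grows, it admits starting vectors of arbitrarily large maximum norm.

The largest maximum-norm ball in $U(0,B)$ has radius $\varrho$ given by $6\varrho^2+6\sqrt6\,\varrho^3=1$, so $\varrho\approx0.308$ for every $m\ge3$. This is the true convergence radius of this operator in that norm, because one Newton step from $\varrho\mathbf 1$ lands on the cycle $\{\pm\mu/\sqrt6\}$. For comparison, the scalar majorant $3s^3-s$ gives $1/\sqrt{15}\approx0.258$, and [4] reports $0.0556$ for the continuous problem.

## 6 Conclusion

Under block majorant conditions, the local behavior of Newton's method is controlled by the monotone map (2.4). Under (P) or (S), this map gives the exact worst-case errors over all Banach spaces, and its basin gives the optimal convergence domain up to the boundary. The boundary is also settled when the suprema in (2.3) are attained.

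We have not proved optimality for pairs that satisfy neither (P) nor (S). Nor have we determined the optimal domain for prescribed spaces, such as Hilbert spaces, where it may be larger.
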